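# UNIVERSALITY OF DISSIPATIVE NEURAL SDES WITHOUT COEFFICIENT REGULARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Foster–Lyapunov constraint gives a Neural SDE a stability guarantee, but may also limit what it can represent. The existing path approximation theorem for such models requires locally Lipschitz target coefficients and assumes that constrained approximating networks exist. We construct the networks for every well-posed partially dissipative SDE with locally bounded Borel coefficients, under a feasibility condition at the critical points of the Lyapunov function. The target may be discontinuous and degenerate. The networks keep its state space, Brownian motion and dissipativity constants. Approximation uniformly over moment-bounded initial laws is possible if and only if the solution is continuous in probability in its initial point. For Lyapunov functions that are quadratic in suitable coordinates, with at least two selected states, we also identify all pathwise limits. They are the stochastically continuous families of adapted processes that satisfy a supermartingale inequality, provided that the noise dimension is at most the state dimension. This last restriction is necessary.

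## 1 INTRODUCTION

### 1.1 BACKGROUND AND CONTRIBUTIONS

Neural stochastic differential equations (SDEs) model random dynamics by representing the drift and diffusion with neural networks. To control their behavior far from the data, Anonymous (2026) imposes a Foster–Lyapunov inequality on selected coordinates and enforces it by projecting the drift. Theorem 3.6 of that paper shows that paths converge in probability, uniformly over moment-bounded initial laws. It requires locally Lipschitz target coefficients, a common growth bound on the unselected states, and a given sequence of dissipative networks converging locally uniformly to the target coefficients.

This leaves open which dynamics the constrained class can approximate. Uniform approximation of coefficients cannot settle the question. It is impossible for discontinuous coefficients, and with degenerate noise the dynamics may depend on coefficient values on a Lebesgue-null set.

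Our contributions are as follows: (1) in all state and noise dimensions, we construct exactly dissipative networks that approximate a well-posed dissipative SDE with locally bounded Borel coefficients, from any initial law and with no condition on the growth of the unselected states; (2) we give a necessary and sufficient condition for the approximation to be uniform over moment-bounded initial laws; (3) for Lyapunov functions of quadratic type, we determine the pathwise closure of the class, which contains non-Markovian processes and non-semimartingales; (4) we find the exact range of noise dimensions for which this description holds.

### 1.2 RELATED WORK

The closest universality theorem is that of Kwossek et al. (2025), for unconstrained SDEs with continuous coefficients of linear growth and a unique solution. Stability for continuous coefficients under pathwise uniqueness goes back to Kaneko & Nakao (1988). Approximation results for rough coefficients use further structure, such as nondegenerate noise (Gyöngy & Krylov, 1996) or Sobolev and density bounds (Champagnat & Jabin, 2018). Theorem 3.3 below needs none of these conditions and is, to our knowledge, new even without the constraint. Among constrained models, Di Persio et al. (2026) approximate regular stochastic port-Hamiltonian systems up to an exit time. Structural projection comes from Kolter & Manek (2019), and Min & Azizan (2024) study its universality at the level of functions. Kratsios et al. (2026) show that Euler-type Markovian models form a meagre set of predictable processes. Theorem 3.4 concerns the closure of the Markovian models, which turns out to be large.

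Several ideas in the proofs are borrowed. These are Markovian projection (Gyöngy, 1986), mollification of Fokker–Planck solutions and the superposition principle (Figalli, 2008; Trevisan, 2016), chattering (El Karoui et al., 1987), and the passage from weak to pathwise convergence (Gyöngy & Krylov, 1996). Pradhan & Yüksel (2024) study the related question of near-optimal Lipschitz feedback. Our memory construction draws on the storage of symbols in real states (Siegelmann & Sontag, 1995) and on contracting and transporting cells by flows (Ruiz-Balet & Zuazua, 2023). The lower bound splits the noise along the kernel of the diffusion matrix, as in Cherny (2002).

## 2 PRELIMINARIES

Fix $T>0$ and an $m$-dimensional Brownian motion $B$, with $m\ge1$. We consider equations on $\mathbb R^d$ of the form

$$dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad 0\le t\le T.\tag{1}$$

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_T$ for the supremum norm on $[0,T]$, and $K_R$ for the closed centered ball of radius $R$.

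Let $M$ be a diagonal matrix with entries in $\{0,1\}$, and let $c_1>0$ and $c_2\ge0$. Let $V\in C^2(\mathbb R^d;[0,\infty))$ satisfy $V(x)=V(Mx)$ and $V(x)\to\infty$ as $|Mx|\to\infty$. Put $h=V-c_2/c_1$ and define the residual

$$r(x,b,s)=\langle\nabla V(x),b\rangle+\tfrac12\operatorname{tr}\big(ss^\top\nabla^2V(x)\big)+c_1h(x).\tag{2}$$

Equation 1 is $(M,V,c_1,c_2)$-*partially dissipative* if $r(x,\mu(t,x),\sigma(t,x))\le0$ on $[0,T]\times\mathbb R^d$. This is the definition of Anonymous (2026).

A *family* $X$ consists of continuous $B$-adapted processes $X^x=F(x,B)$ with $X_0^x=x$, where $F$ is Borel. Under $\mathbb P_\nu$, the initial point has law $\nu$ and is independent of $B$. The family is *stochastically continuous* if $\|X^{x'}-X^x\|_T\to0$ in probability as $x'\to x$, for every $x$.

Equation 1 is *well posed* if it is solved by a family $F$ and pathwise uniqueness holds in its local form. That is, a process $Y$ solving the equation up to a stopping time, with a Brownian motion $\beta$, agrees with $F(Y_0,\beta)$ up to that time. Non-explosive equations with locally Lipschitz coefficients are well posed and stochastically continuous.

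The conclusion of Theorem 3.6 of Anonymous (2026) has the following form. Given a continuous coercive $W\ge0$, let $\mathcal P_{m_0}(W)=\{\nu:\int W\,d\nu\le m_0\}$. One asks that

$$\sup_{\nu\in\mathcal P_{m_0}(W)}\mathbb P_\nu\big(\|X^n-X\|_T>\epsilon\big)\longrightarrow0\qquad\text{for all }\epsilon>0,\ m_0<\infty.\tag{3}$$

Define

$$D_x(X,Y)=\mathbb E\big[1\wedge\|X^x-Y^x\|_T\big],\qquad D_\nu(X,Y)=\int D_x(X,Y)\,\nu(dx).$$

For $\epsilon\le1$, the probability in equation 3 is at most $m_0/R+\epsilon^{-1}\sup_{W(x)\le R}D_x(X^n,X)$. Conversely, $\mathcal P_{m_0}(W)$ contains the Dirac masses on $\{W\le m_0\}$. Hence equation 3 is equivalent to $D_x(X^n,X)\to0$ locally uniformly in $x$, and it does not depend on $W$.

## 3 METHODS

### 3.1 EXACTLY DISSIPATIVE NEURAL SDES

We use the structural projection of Anonymous (2026), with exact pointwise compensation of the diffusion.

**Definition 3.1** (The class $\mathcal N$)**.** Let $\mu^{\rm free}_\theta$ and $\sigma_\theta$ be ReLU networks with input $(t,x)$, and set

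$$\mu_\theta=\mu_\theta^{\rm free}-\frac{[r(x,\mu_\theta^{\rm free},\sigma_\theta)]_+}{|\nabla V|^2}\,\nabla V,\tag{4}$$

with no correction where $\nabla V=0$. The class $\mathcal N$ consists of the solution families of those pairs $(\mu_\theta,\sigma_\theta)$ that are locally Lipschitz, non-explosive and $(M,V,c_1,c_2)$-partially dissipative.

The drift has no effect on the residual at a critical point of $V$, so we impose a condition there.

**Assumption 3.2** (Strict singular-set feasibility)**.** If $\nabla V(x)=0$, then $c_1V(x)<c_2$.

Every Lyapunov function in the experiments of Anonymous (2026) is of *quadratic type*:

$$V(x)=|M\psi(x)|^2\quad\text{for a smooth diffeomorphism }\psi\text{ of }\mathbb R^d.\tag{5}$$

For these, the assumption says only that $c_2>0$. Its non-strict version follows from the feasibility condition for upper bound compensation in that paper (its equation 64). It also follows from dissipativity itself when $V$ is convex. In both cases the assumption holds after an arbitrarily small increase of $c_2$. Taking $M=0$, $V=0$ and $c_2>0$ gives unconstrained Neural SDEs.

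### 3.2 PATH APPROXIMATION FOR BOREL COEFFICIENTS

**Theorem 3.3** (Universal Path Approximation under Exact Dissipativity)**.** *Let $d,m\ge1$ and let Assumption 3.2 hold. Suppose that equation 1 has locally bounded Borel coefficients, is well posed, and is $(M,V,c_1,c_2)$-partially dissipative. Let $X$ be its solution family.*

*(a) For every probability measure $\nu$, there are $X^n\in\mathcal N$ with $\|X^n-X\|_T\to0$ in $\mathbb P_\nu$-probability.*

*(b) There are $X^n\in\mathcal N$ satisfying equation 3 if and only if $X$ is stochastically continuous.*

Appendix A.5 contains the proof. Instead of approximating the coefficients, we approximate the joint distribution of time, state, drift and diffusion along the solution. This is done by switching rapidly among nearly feasible coefficient values. Pathwise uniqueness then forces the paths to converge. A small deformation of space and time restores the exact constraint, at a cost that is independent of the Lipschitz constants of the approximants.

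### 3.3 THE PATHWISE CLOSURE

A limit of Neural SDEs need not solve an SDE. The next theorem identifies the limits.

**Theorem 3.4** (Characterization of the Pathwise Closure)**.** *Let $d\ge2$ and $c_2>0$, and let $V$ be of quadratic type with $\operatorname{rank}M\ne1$. For a family $X$, consider the conditions:*

*(C1) $X$ is stochastically continuous;*

*(C2) for every $x$, the process $e^{c_1t}\big(V(X_t^x)-c_2/c_1\big)$ is a supermartingale in the filtration of $B$.*

*If $m\le d$, then equation 3 holds for some sequence in $\mathcal N$ if and only if (C1) and (C2) hold. If $m>d$, these conditions are necessary but not sufficient.*

Appendix A.6 contains the proof. The approximants use no hidden coordinates. They store a quantized history of the noise in small displacements along the level sets of $V$. When $M=0$, condition (C2) is automatic, so unconstrained Neural SDEs with $d\ge\max\{2,m\}$ approximate every stochastically continuous family.

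## 4 EXAMPLES

In each example, $d=2$, $M=I$ and $V(x)=|x|^2$.

**Noise supported on a null set.** With $\operatorname{sgn}0=0$, let

$$dX^1_t=-(X^1_t+\operatorname{sgn}X^1_t)\,dt,\qquad dX^2_t=-X^2_t\,dt+\mathbf 1_{\{X^1_t=0\}}\,dB_t.$$

This equation is well posed and dissipative with $(c_1,c_2)=(2,1)$. The noise switches on at time $\log(1+|x_1|)$, so the family is stochastically continuous and Theorem 3.3(b) applies. Convolving the diffusion coefficient with any mollifier would remove the noise entirely.

**Failure of uniformity.** The system $\dot x_1=-x_1$, $\dot x_2=-x_2+\mathbf 1_{\{x_1>0\}}$ is well posed and dissipative with $c_1=c_2=1$. Its flow is discontinuous across $x_1=0$. It can be approximated from each initial law, but equation 3 fails for every sequence in $\mathcal N$.

**Rough rotations.** Rotate the solution of the planar equation $dZ_t=-Z_t\,dt+dB_t$ by any continuous adapted angle that starts at zero and does not depend on the initial point. A Riemann–Liouville fractional Brownian motion built from $B$ is one choice. Conditions (C1) and (C2) hold with $c_1=c_2=2$, so Theorem 3.4 applies, although the result need not be Markovian or a semimartingale.

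## 5 CONCLUSIONS, LIMITATIONS, AND FUTURE WORK

Under strict singular-set feasibility, exactly dissipative Neural SDEs approximate all well-posed dissipative SDEs with locally bounded Borel coefficients. Stochastic continuity is the only further requirement for uniformity over initial laws.

The results assert existence, and give neither network sizes nor guarantees for training. The constructions use the time input of the networks. We do not know how far Assumption 3.2 can be weakened. The description of the full closure remains open for general $V$, for a single selected coordinate, and for $m>d$, although Theorem 3.3 covers SDE targets in these cases.

## A METHOD APPENDIX

Assumption 3.2 is in force throughout. Besides textbook stochastic calculus, we use two published results.

* **Superposition** (Figalli, 2008, Theorem 2.6; Trevisan, 2016, Theorem 2.5). For bounded Borel drift and covariance, every weakly continuous curve of probability measures solving the Fokker–Planck equation in distributions is the curve of marginals of a solution of the martingale problem.
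* **ReLU representation** (Arora et al., 2018, Theorem 2.1). Every continuous piecewise affine function with finitely many polyhedral pieces is a ReLU network.

### A.1 AUXILIARY MODELS AND RANDOMIZED INITIALIZATION

For $\eta\ge0$, an *$(R,\eta)$-model* is a pair of coefficients $(b,s)$ with two properties. First, it is bounded, Lipschitz in $x$ uniformly in $t$, and continuous except at finitely many times. Second, its residual is at most $\eta$ on $[0,T]\times K_R$. We identify a model with its solution family.

The gradient of $V$ does not vanish on the compact set $K_R\cap\{h\ge0\}$. Thus $r(x,-C\nabla V(x),0)<0$ on $K_R$ for large $C$. Mollifying and cutting off gives a smooth *background drift* $b_0$, supported in $K_{R+1}$, with $r(x,b_0(x),0)<0$ on $K_R$. Let $\varphi_t$ be its flow. To *patch* $(b,s)$ by a cutoff $\chi\in[0,1]$ is to replace it by $(\chi^2b+(1-\chi^2)b_0,\chi s)$. Patching preserves residual bounds on $K_R$, because

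$$r\big(x,\chi^2b+(1-\chi^2)b_0,\chi s\big)=\chi^2r(x,b,s)+(1-\chi^2)r(x,b_0,0).\tag{6}$$

**Lemma A.1** (Randomization)**.** *Fix $R$. For each $\tau\in(0,T)$ there is an $(R,0)$-model on $[0,\tau]$, bounded independently of $\tau$, such that $Y^x_\tau$ has a density bounded by a constant $C_\tau$ independent of $x$. In particular, $\mathbb E\sup_{t\le\tau}|Y_t^x-x|\le C\sqrt\tau$.*

*Proof.* Divide $[0,\tau]$ into $d$ equal intervals, and let $e(t)$ be the $i$th basis vector on the $i$th interval. Set

$$Y^x_t=\varphi_t\Big(x+\delta\int_0^te(u)\,dB^1_u\Big).$$

By Itô's formula, the drift at $y$ is $b_0(y)+\frac12\delta^2D^2\varphi_t(\varphi_{-t}y)[e,e]$. The only nonzero diffusion column is $\delta D\varphi_t(\varphi_{-t}y)e$. For a small $\delta>0$ independent of $\tau$, the residual is negative on $K_R$. Finally, $Y^x_\tau$ is the image under $\varphi_\tau$ of a Gaussian with covariance $\delta^2\tau I/d$. ∎

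Write $B^\lambda_t=\sqrt\lambda\,B_{t/\lambda}$ and $B^{(\tau)}_t=B_{\tau+t}-B_\tau$.

**Lemma A.2** (Small changes of time)**.** *For any family $X^x=F(x,B)$, the processes $F(x,B^\lambda)_{\lambda t}$ and $F(x,B^{(\tau)})_{(t-\tau)_+}$ converge to $X^x$ in $\|\cdot\|_T$, in probability, as $\lambda\uparrow1$ and $\tau\downarrow0$. If $X$ is stochastically continuous, the convergence is locally uniform in $x$.*

*Proof.* Equip the Borel maps from Wiener space to $C([0,T];\mathbb R^d)$ with the distance $\mathbb E[1\wedge\|\cdot\|_T]$. Both operations are 1-Lipschitz, since $B^\lambda$ and $B^{(\tau)}$ are Brownian motions. They converge to the identity on the dense subset of continuous maps. Hence they converge everywhere, and uniformly on compact subsets. Under stochastic continuity, $\{F(x,\cdot):x\in K_R\}$ is compact. ∎

### A.2 EXACT ENFORCEMENT BY NETWORKS

In the next lemma, the tolerance $\eta$ is chosen before the model.

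**Lemma A.3.** *Let $R\ge1$ and $\epsilon\in(0,1)$. For every $\lambda<1$ sufficiently close to $1$, there is $\eta>0$ with the following property. Given an $(R+3,\eta)$-model with solution map $G$, put $Y^x_t=G(x,B^\lambda)_{\lambda t}$. Then some $\widehat X\in\mathcal N$ satisfies*

$$\mathbb P\big(\|Y^x\|_T\le R,\ \|\widehat X^x-Y^x\|_T>\epsilon\big)\le\epsilon\qquad\text{for all }x.\tag{7}$$

*Proof.* **Step 1: a deformation of space.** By coercivity and Assumption 3.2, there is $\kappa>0$ such that $h<-2\kappa$ at all critical points. Choose a smooth, convex, nondecreasing function $p\ge0$ that vanishes exactly on $(-\infty,-\kappa]$ and is affine on $[0,\infty)$. Then

$$p(a)-\lambda ap'(a)\ge0\qquad(a\in\mathbb R,\ 0<\lambda\le1).\tag{8}$$

Mollifying and cutting off $-\nabla h$ gives a smooth compactly supported field $v$ with $\langle v,\nabla h\rangle<0$ on $E=K_{R+4}\cap\{h\ge-2\kappa\}$. Let $\gamma$ be its flow. For small $|u|$ and $x$ near $E$, the implicit function theorem gives a unique small solution $\vartheta(u,x)$, of class $C^2$, of

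$$h(\gamma_{\vartheta}(x))=h(x)-u\,p(h(x)).$$

It vanishes when $u=0$ or $h(x)\le-\kappa$, so it extends by zero to a neighborhood of $K_{R+4}$. Take a smooth cutoff $\chi$ supported in $K_{R+4}$ and equal to $1$ near $K_{R+3}$, and define

$$\Psi_t(x)=\gamma_{\chi(x)\vartheta(\delta t,x)}(x).$$

As $\delta\downarrow0$, these maps tend to the identity in $C^1$, uniformly in $t\le T$. Fix $\delta>0$ so that they are $C^2$ diffeomorphisms, $|\Psi_t(x)-x|\le\epsilon/2$, and $\delta T\sup p'\le1$. Then $\Psi_0$ is the identity, and near $K_{R+3}$

$$h\circ\Psi_t=g(t,h),\qquad g(t,a)=a-\delta tp(a),\qquad 0\le g_a\le1,\quad g_{aa}\le0.$$

For $\lambda<1$ close to $1$, the function $-\delta p(a)+(1-\lambda)c_1a$ is negative on the compact set $h(K_{R+3})$. Indeed, its second term is negative for $a\le-\kappa/2$, and otherwise $p(a)\ge p(-\kappa/2)>0$. Choose $\eta>0$ such that

$$-\delta p(a)+(1-\lambda)c_1a+\eta<0\qquad\text{on }h(K_{R+3}).\tag{9}$$

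**Step 2: strict dissipativity.** Let $(b,s)$ be the given model, and use a background drift for radius $R+3$. Patching by a cutoff in time gives a continuous $(R+3,\eta)$-model $(b',s')$, equal to $(b,s)$ outside a time set of arbitrarily small measure. Transform the equation with coefficients $(\lambda b'(\lambda t,\cdot),\sqrt\lambda\,s'(\lambda t,\cdot))$ by $\Psi_t$. Itô's formula gives continuous coefficients $(\tilde b,\tilde s)$. For $x\in K_{R+3}$ and $a=h(x)$, their residual at $\Psi_t(x)$ is at most

$$g_t+\lambda g_a(\eta-c_1a)+c_1g\le-\delta p(a)+(1-\lambda)c_1a+\eta-c_1\delta t\big(p(a)-\lambda ap'(a)\big).$$

By equations 8 and 9, the residual is therefore negative on $[0,T]\times K_{R+2}$.

**Step 3: the networks.** Patch $(\tilde b,\tilde s)$ by a cutoff equal to $1$ on $K_{R+1}$ and supported in $K_{R+3/2}$. Extend the result in time to a compactly supported continuous function on $\mathbb R^{1+d}$, and interpolate it on a fine triangulation. This gives ReLU networks $(\mu^{\rm free}_\theta,\sigma_\theta)$ with arbitrarily small uniform error. For a fine mesh, their residual is negative on $[0,T]\times K_{R+2}$, and $\sigma_\theta=0$ outside $K_{R+7/4}$.

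The correction in equation 4 thus vanishes on $K_{R+2}$. Outside $K_{R+7/4}$, the residual is $\langle\nabla V,\mu_\theta^{\rm free}\rangle+c_1h$, which is locally Lipschitz and is negative near every critical point. Hence $\mu_\theta$ is locally Lipschitz, and the projected pair is dissipative everywhere. The Lyapunov inequality prevents explosion of the selected coordinates. The other coordinates have bounded coefficients, since $\nabla V=M\nabla V$. So the solution $\widehat X$ belongs to $\mathcal N$.

**Step 4: comparison.** The process $Y$ is driven by $B$ and has coefficients $(\lambda b(\lambda t,\cdot),\sqrt\lambda\,s(\lambda t,\cdot))$. Let $U_t=\Psi_t^{-1}(\widehat X_t)$, and let $\zeta$ be the first time that $|\widehat X|\ge R+1$. Before $\zeta$, the drift and diffusion of $U$ equal these coefficients evaluated at $U_t$, up to an error. By Itô's formula, the error is bounded by a deterministic function of time, whose $L^2$ norm can be made arbitrarily small in Steps 2 and 3. Doob's and Grönwall's inequalities then give, uniformly in $x$,

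$$\mathbb P\Big(\sup_{t\le\zeta\wedge T}|U_t-Y_t|>\epsilon/2\Big)\le\epsilon.$$

Off this event, $|\widehat X-Y|\le\epsilon<1$ up to $\zeta\wedge T$. If also $\|Y\|_T\le R$, then $\zeta>T$. This proves equation 7. ∎

### A.3 REDUCTION TO A SINGLE INITIAL LAW

Call a family $X$ *$\nu$-reachable* if, for all $R,\eta>0$, the infimum of $D_\nu(X,Y)$ over $(R,\eta)$-models $Y$ is zero.

**Proposition A.4.** *Let $X$ be $\nu$-reachable.*

*(i) There are $X^n\in\mathcal N$ with $D_\nu(X^n,X)\to0$.*

*(ii) If $\nu$ has a positive density and $X$ is stochastically continuous, there are $X^n\in\mathcal N$ satisfying equation 3.*

*Proof.* (i) Given $\epsilon\in(0,1)$, choose $R\ge1$ with $\mathbb P_\nu(\|X\|_T>R-1)<\epsilon$. Choose $\lambda$ so that Lemma A.3 applies and the rescaling in Lemma A.2 moves $X$ by less than $\epsilon$ in $D_\nu$. With the resulting $\eta$, take an $(R+3,\eta)$-model within $\epsilon$ of $X$. Its rescaling $Y$ satisfies $D_\nu(Y,X)<2\epsilon$, and so $\mathbb P_\nu(\|Y\|_T>R)<3\epsilon$. Equation 7 gives $D_\nu(\widehat X,X)\le7\epsilon$.

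(ii) Fix a ball $K_L$, and $R,\eta>0$. Given an $(R,\eta)$-model $Y$, form a model $Y^\tau$ by running Lemma A.1 on $[0,\tau]$ and then the coefficients of $Y$, delayed by $\tau$. The state $\xi$ at time $\tau$ is independent of $B^{(\tau)}$. After time $\tau$, compare $Y^\tau$ first with $F(\xi,B^{(\tau)})_{t-\tau}$, then with $F(x,B^{(\tau)})_{t-\tau}$, and then with $X^x$. Stochastic continuity and Lemmas A.1 and A.2 give

$$\sup_{x\in K_L}D_x(Y^\tau,X)\le\omega(\tau)+C_\tau\int_{K_{L+1}}D_y(Y,X)\,dy,$$

where $\omega(\tau)\to0$ as $\tau\downarrow0$, independently of $Y$. The integral tends to zero when $D_\nu(Y,X)\to0$, since $\nu$ has a positive density. Choosing first $\tau$ and then $Y$, we approximate $X$ by $(R,\eta)$-models uniformly on $K_L$.

The argument for (i) now applies to all $\delta_x$ with $x\in K_L$ at once. The choice of $R$ is uniform because the laws of these $X^x$ are tight, and that of $\lambda$ by Lemma A.2. Taking $L=n$ and $\epsilon=1/(n+1)$ gives equation 3. ∎

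### A.4 OCCUPATION MEASURES

For an Itô process $dZ_t=\mathsf b_t\,dt+\mathsf s_t\,dB_t$, define the occupation measure

$$\Pi[Z](f)=\mathbb E\int_0^Tf(t,Z_t,\mathsf b_t,\mathsf s_t)\,dt.$$

We metrize weak convergence of these measures by the bounded Lipschitz distance.

**Lemma A.5** (Identification of limits)**.** *Let $Z$ solve an SDE with bounded Borel coefficients $(\mu,\sigma)$ and initial law $\nu$. Let $Y^n$ be uniformly bounded models started from $\nu$, with $\Pi[Y^n]\to\Pi[Z]$. Then $(Y^n,B)$ is tight, and every limit $(Y,\beta)$ is a weak solution of that SDE.*

*Proof.* Boundedness gives tightness. Independence of future increments passes to the limit, so $\beta$ is a Brownian motion in the filtration of $(Y,\beta)$. Let $\pi$ be the $(t,x)$-marginal of $\Pi[Z]$. It also equals $dt\,\mathbb P(Y_t\in dx)$.

Choose bounded Lipschitz $(\tilde\mu,\tilde\sigma)$ within $\epsilon$ of $(\mu,\sigma)$ in $L^2(\pi)$, and put

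$$\Delta_t(Y,\beta)=Y_t-Y_0-\int_0^t\tilde\mu(u,Y_u)\,du-\int_0^t\tilde\sigma(u,Y_u)\,d\beta_u.$$

Testing the occupation measures against $|b-\tilde\mu(t,x)|^2+|s-\tilde\sigma(t,x)|^2$ gives

$$\limsup_n\mathbb E|\Delta_t(Y^n,B)|\le C_T\epsilon.$$

Left Riemann sums approximate both integrals in $L^2$ uniformly in $n$, since $\mathbb E|Y^n_t-Y^n_u|^2\le C|t-u|$. Hence $\Delta_t(Y^n,B)$ converges in law to $\Delta_t(Y,\beta)$ along the subsequence, and $\mathbb E|\Delta_t(Y,\beta)|\le C_T\epsilon$. Replacing $(\tilde\mu,\tilde\sigma)$ by $(\mu,\sigma)$ in $\Delta_t(Y,\beta)$ costs at most $C_T\epsilon$, by Itô's isometry and the identity for $\pi$. Let $\epsilon\downarrow0$. ∎

For the next lemma, fix $R$ and $\eta>0$. Let $b_0$ be the background drift, let $s_0=0$, and let $(b_j,s_j)_{1\le j\le J}$ be constants.

**Lemma A.6** (Lipschitz switching)**.** *Let $d\tilde Z_t=b_{I_t}(\tilde Z_t)\,dt+s_{I_t}\,dB_t$, with $I_t\in\{0,\dots,J\}$ progressively measurable. Suppose that the functions $p_j(t,y)=\mathbb P(I_t=j\mid\tilde Z_t=y)$ have nonnegative Borel versions summing to $1$ such that, for $j\ge1$:*

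* *$p_j(t,\cdot)$ is bounded in $C^2$, uniformly in $t$;*
* *$p_j(t,\cdot)$ vanishes outside a fixed compact subset of $\{y:r(y,b_j,s_j)\le\eta\}$.*

*Then there are $(R,\eta)$-models $Y^l$ that, started from the law of $\tilde Z_0$, satisfy $\Pi[Y^l]\to\Pi[\tilde Z]$. Their drifts and diffusions are bounded by $\max_j\sup|b_j|$ and $\max_j|s_j|$.*

*Proof.* For $j\ge1$, extend $p_j$ by zero in time and mollify it in time at scale $1/l$. The resulting $p_j^l$ are Lipschitz in $(t,y)$ and satisfy the same support condition. Equicontinuity in $y$ gives $\int_0^T\sup_y|p^l_j-p_j|\,dt\to0$. Put $P_j=p_1^l+\dots+p_j^l$, with $P_0=0$, and $p_0^l=1-P_J$. For $a\in[0,1]$ and $j\ge1$, define

$$\chi_j(t,y,a)=\min\{1,\ l(a-P_{j-1})_+,\ l(P_j-a)_+\},$$

and extend periodically in $a$. These functions are Lipschitz, and at most one is nonzero at any point. Define

$$b=b_0+\sum_{j\ge1}\chi_j^2(b_j-b_0),\qquad s=\sum_{j\ge1}\chi_js_j.\tag{10}$$

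Let $Y^l$ have these coefficients with $a=N_lt$. Since $\chi_j>0$ implies $p_j^l>0$, equation 6 shows that this is an $(R,\eta)$-model.

For bounded Lipschitz $f$, put $\bar f(t,y)=\sum_{j\ge0}p_j(t,y)f(t,y,b_j(y),s_j)$. The average of $f(t,y,b,s)$ over $a$ differs from the same sum with weights $p^l_j$ by at most $4J\sup|f|/l$. Choose $N_l$ so large that replacing $f$ by its $a$-average changes every integral over $[0,t]$ by at most $1/l$. We require this for all $f$ of bounded Lipschitz norm at most $l$, along all paths with $\frac14$-Hölder constant at most $l$. Such $N_l$ exists, as one sees by freezing time and state on each period. The Hölder constants of the $Y^l$ are tight, so for every $t$

$$\mathbb E\Big|\int_0^t\big[f(u,Y^l_u,b,s)-\bar f(u,Y^l_u)\big]\,du\Big|\longrightarrow0.\tag{11}$$

Apply this with $f=\langle\nabla g,b\rangle+\frac12\operatorname{tr}(ss^\top\nabla^2g)$ for $g\in C_c^\infty$. Since $\bar f$ is bounded and continuous in $y$, every limit law of the tight sequence $Y^l$ solves the martingale problem with drift $\sum p_jb_j$ and covariance $\sum p_js_js_j^\top$.

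This problem has a unique solution for the given initial law. Indeed, $|\nabla p_j|^2\le2p_j\sup|\nabla^2p_j|$ for nonnegative $C^2$ functions, so the diffusion factor $(\sqrt{p_1}s_1,\dots,\sqrt{p_J}s_J)$ is Lipschitz in $y$, as is the drift. By Itô's formula, the marginals of $\tilde Z$ solve the corresponding Fokker–Planck equation. By superposition, they are the marginals of that unique solution. Equation 11 now gives

$$\Pi[Y^l](f)\longrightarrow\int_0^T\mathbb E\bar f(t,\tilde Z_t)\,dt=\Pi[\tilde Z](f).\qquad∎$$

### A.5 PROOF OF THEOREM 3.3

Members of $\mathcal N$ are stochastically continuous, and this property passes to locally uniform limits in $D_x$. This proves necessity in (b). By Proposition A.4, it remains to show that $X$ is $\nu$-reachable for every $\nu$.

Fix $R,\eta>0$ and a background drift supported in $K_{R+1}$. Let $\zeta=\inf\{t:|X_t|\ge R+2\}$ and $Z_t=X_{t\wedge\zeta}$. Then $Z$ solves the equation with bounded coefficients $(\mu,\sigma)\mathbf 1_{\{|x|<R+2\}}$. Let $\alpha\in(0,\frac12)$ be small. Constants $C$ below do not depend on $\alpha$.

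**Step 1: finitely many coefficient values.** Before $\zeta$, round $(\mu,\sigma)(t,Z_t)$ in a Borel way to a member $(b_{J_t},s_{J_t})$ of a finite set, with error at most $\alpha^2$. Let $\xi$ be the output of Lemma A.1 with $\tau=\alpha^4$, started at $X_0$ and driven by an independent Brownian motion. Set

$$Z'_t=\xi+\int_0^{t\wedge\zeta}\big(b_{J_u}\,du+s_{J_u}\,dB_u\big),\qquad\zeta'=\zeta\wedge\inf\{t:|Z'_t-Z_t|\ge\alpha\}.$$

Then $\mathbb E\|Z'-Z\|_T\le C\alpha^2$, so $\|Z'-Z\|_T<\alpha$ with probability at least $1-C\alpha$.

**Step 2: smoothing.** Let $U$ be an independent variable with a smooth density $q$ supported in $K_\varrho$, where $\varrho\le\alpha$. Let $\tilde Z=Z'+U$ up to $\zeta'$, with $I_t=J_t$. Afterwards let $\tilde Z$ follow the flow $\varphi$, with $I_t=0$. Finally, on an independent event of probability $\alpha$, replace the whole path by $\varphi_t$ applied to an independent standard Gaussian, with $I\equiv0$. All these auxiliary variables are included in the initial $\sigma$-field.

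Suppose that no replacement occurs and $\|Z'-Z\|_T<\alpha$. Then $\zeta'=\zeta$, and after this time $\tilde Z$ rests outside the support of $b_0$. So $\tilde Z$, its drift and its diffusion are within $2\alpha$ of those of $Z$ at all times. Hence $\Pi[\tilde Z]$ is within $C\alpha$ of $\Pi[Z]$. Since $\xi$ has a density, we can also choose $\varrho$ so that the laws of $\tilde Z_0$ and $\xi$ are within $2\alpha$ in total variation.

We check the hypotheses of Lemma A.6. For $j\ge1$, the measure $\mathbb P(\tilde Z_t\in dy,I_t=j)$ has density

$$\rho_j(t,y)=(1-\alpha)\,\mathbb E\big[\mathbf 1_{\{t<\zeta',\,J_t=j\}}\,q(y-Z'_t)\big].$$

If $\rho_j(t,y)>0$, there is $x\in K_{R+2}$ with $|x-y|\le2\alpha$ such that $(\mu,\sigma)(t,x)$ is within $\alpha^2$ of $(b_j,s_j)$. The residual is uniformly continuous on compact sets. So, for small $\alpha$, dissipativity at $(t,x)$ gives $r(y,b_j,s_j)\le\eta$, and $y\in K_{R+3}$.

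The density $\rho_0$ is a mixture of images of translates of $q$ under the maps $\varphi_u$, $u\le T$, plus $\alpha$ times the image of a Gaussian density under $\varphi_t$. Thus all the $\rho_j$ are bounded in $C^2$, and $\rho_0$ is bounded below on compact sets, uniformly in $t$. The functions $p_j=\rho_j/\sum_i\rho_i$ therefore satisfy the hypotheses.

**Step 3: restoring the initial law.** Lemma A.6 gives a model whose occupation measure, from the law of $\tilde Z_0$, is within $\alpha$ of $\Pi[\tilde Z]$. Starting it from the law of $\xi$ changes that measure by at most $C\alpha$. Delay its coefficients by $\tau$ and precede them by the model of Lemma A.1. This costs a further $C\tau$ and makes the initial law exactly $\nu$. Letting $\alpha\downarrow0$, we obtain uniformly bounded $(R,\eta)$-models $Y^n$, started from $\nu$, with $\Pi[Y^n]\to\Pi[Z]$.

**Step 4: pathwise convergence.** Run $Y^n$ and $X$ with the same $(X_0,B)$, and let $(Y,X',\beta)$ be any subsequential limit in law of $(Y^n,X,B)$. The law of $(X,B)$ is fixed and $Y_0=X'_0$, so $X'=F(Y_0,\beta)$. By Lemma A.5, $Y$ solves equation 1 until $|Y|\ge R+2$. Uniqueness gives $Y=X'$ on the event $\{\|X'\|_T<R+2\}$. Consequently,

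$$\limsup_nD_\nu(Y^n,X)\le\mathbb P_\nu(\|X\|_T\ge R+2).$$

A model for a larger radius is also a model for a smaller one. Letting $R\to\infty$ proves reachability. ∎

### A.6 PROOF OF THEOREM 3.4

**Necessity.** Condition (C1) follows as in Appendix A.5. For $X^n\in\mathcal N$ started at $x$, the process $e^{c_1t}h(X^n_t)$ is a local supermartingale bounded below by $-e^{c_1T}c_2/c_1$. It is therefore a supermartingale. The conditional Fatou lemma, along an almost surely convergent subsequence, gives (C2).

**Sufficiency for $m\le d$.** First let $k=\operatorname{rank}M\ge2$. Fix $\nu$ with a positive density and $\int V\,d\nu<\infty$. By Proposition A.4, it suffices to prove $\nu$-reachability. Decreasing $\eta$ only shrinks the class of $(R,\eta)$-models, so an error that tends to zero with $\eta$ is acceptable. We may measure errors in the coordinates $\psi(x)=(y,z)\in\mathbb R^k\times\mathbb R^{d-k}$, because $\psi^{-1}$ is uniformly continuous on compact sets. Write $\psi(X_t)=(y_t,z_t)$.

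*Step 1: height coordinates.* Let $\Sigma=S^{k-1}\times\mathbb R^{d-k}$, a connected manifold of dimension $d-1\ge1$. Put

$$\ell_t(w)=e^{-c_1t}w+(c_2+\eta)/c_1.$$

When $\ell_t(w)>0$, a point $(w,u)\in\mathbb R\times\Sigma$ with $u=(\theta,z)$ *represents* the point $(\sqrt{\ell_t(w)}\,\theta,z)$ at time $t$. This is a smooth change of variables onto $\{V>0\}$, under which $V=\ell_t(w)$. If the *height* $w$ has nonpositive drift, then $V$ has drift at most $-c_1V+c_2+\eta$, so the residual is at most $\eta$.

Define $w_t=e^{c_1t}h(X_t)-\eta/c_1$. Then

$$\ell_t(w_t)=|y_t|^2+(1-e^{-c_1t})\,\eta/c_1.\tag{12}$$

This is almost surely positive on $[0,T]$, and $w_0$ is the height of $X_0$. By (C2), the Doob–Meyer decomposition and martingale representation,

$$w_t=w_0+\int_0^tH_u\cdot dB_u-A_t,$$

where $A$ is continuous and nondecreasing with $A_0=0$.

*Step 2: a finite tree.* Fix $\epsilon\in(0,1)$. For a grid $0=t_0<\dots<t_n=T$, write $\Delta_j=B_{t_j}-B_{t_{j-1}}$. We claim that there are a grid and continuous functions $\xi_j,H_j,A_j$ of $(X_0,\Delta_1,\dots,\Delta_j)$, with $\xi_0=\psi(X_0)$ and $0=A_0\le A_1\le\cdots$, having the following property. Put $\bar w_j=w_0+\sum_{i<j}H_i\cdot\Delta_{i+1}-A_j$. With probability greater than $1-\epsilon$, for all $j<n$ and $t\in[t_j,t_{j+1}]$,

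$$|\xi_j-\psi(X_t)|<\epsilon,\qquad|\bar w_j+H_j\cdot(B_t-B_{t_j})-w_t|<\epsilon,\qquad|w_t-w_{t_j}|<\epsilon.\tag{13}$$

To see this, approximate $\psi(X)$ and $A$ uniformly, and $H$ in $L^2(dt)$, in probability, by adapted step processes on a dyadic grid. By martingale convergence and density of continuous functions, each of their finitely many values is a limit in probability of continuous functions of $X_0$ and past increments on finer dyadic grids. Pass to a sufficiently fine common grid, and replace the values for $A$ by their running maxima.

Let $a>0$ be small. Choose finitely many disjoint closed cubes in $\mathbb R^m$. Choose also finitely many disjoint compact cells in $\{\ell_0>0\}\times\Sigma$, each convex in a product chart. We require all diameters to be at most $a$. We also require that, with probability at least $1-a$, the point representing $X_0$ is interior to a cell and every $\Delta_j$ is interior to a cube.

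A *node* $v$ of depth $j<n$ is a cell followed by $j$ cubes. Evaluate $\xi_j,H_j,A_j$ at chosen points of these sets to get $\xi_v,H_v,A_v$. Move $H_v$ by at most $a$ so that it is nonzero. For a root, let $w_v$ be the minimum height of its cell, minus $a$. For a child $v'=(v,Q)$, let

$$w_{v'}=w_v+\min_{q\in Q}H_v\cdot q-(A_{v'}-A_v)-a.\tag{14}$$

Writing $\xi_v=(y,z)$, choose $u_v\in\Sigma$ within $a$ of $(y/|y|,z)$, with any direction if $y=0$. Make all the $u_v$ distinct, and put $P_v=(w_v,u_v)$. If $v_j$ is the realized node of depth $j$, then $(\xi_{v_j},H_{v_j},w_{v_j})\to(\xi_j,H_j,\bar w_j)$ in probability as $a\downarrow0$.

*Step 3: recording an increment.* Choose $L$ such that $K_L\subset\mathbb R^m$ contains all the cubes and, with probability at least $1-a$, all increments of $B$ on $[0,T]$. Choose disjoint coordinate balls $O_v\subset\Sigma$ centered at $u_v$, of diameter at most $a$. Since $H_v\ne0$ and $m\le d$, there is a linear map $G_v:\mathbb R^m\to\mathbb R^{d-1}$ for which

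$$S_vq=(H_v\cdot q,\ G_vq)$$

is injective. Scale $G_v$ so that $u_v+G_vK_L\subset O_v$ in the chart. Take a smooth cutoff $\chi_v$, compactly supported in $O_v$ and equal to $1$ near this set.

The *recording equation* is $d(w,u)=\chi_v(u)S_v\,dB$ in each chart $\mathbb R\times O_v$, with zero coefficients elsewhere. Its height has zero drift. For small $\varrho\in(0,a)$, the convex compact sets

$$C_{(v,Q)}=P_v+S_vQ+K_\varrho$$

are pairwise disjoint, and $P_v+S_vK_L+K_\varrho\subset\{\chi_v=1\}$. A solution started within $\varrho$ of $P_v$ thus moves by $S_v$ times the Brownian increment, as long as that increment stays in $K_L$. It ends in $C_{(v,Q)}$ if the final increment lies in $Q$. For a root $v$, let $C_v$ be its cell. By equation 14, every $C_v$ lies strictly above the height $w_v$.

*Step 4: transport.* For each depth, we construct a Lipschitz, piecewise autonomous flow with nonincreasing height that carries every $C_v$ to within $\varrho$ of $P_v$.

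Let $E_v$ be a lowest point of $C_v$. Join $E_v$ to $P_v$ by an arc whose height decreases at constant speed and whose $\Sigma$-component is a shortest path. Move the terminal points by less than $\varrho/2$, so that all initial and terminal points at this depth are distinct. Each arc is a graph over the height and $\dim\Sigma\ge1$. An arbitrarily small perturbation of its $\Sigma$-component therefore makes it avoid the endpoints of the other arcs.

Extend the tangent of each arc to a smooth compactly supported field that has nonpositive height component and vanishes near those other endpoints. Run these fields one after another. This carries each $E_v$ along its arc. By continuity, it carries a neighborhood of $E_v$ to within $\varrho$ of $P_v$, along paths within $a$ of the arc.

Precede these flows by a contraction. Near $C_v$, in its chart, use the field

$$\big(-(w-w(E_v))_+,\ u(E_v)-u\big),$$

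multiplied by a cutoff equal to $1$ on $C_v$, with disjoint supports for different $v$. It contracts $C_v$ within itself toward $E_v$, and so brings it into the required neighborhood in finite time. By rescaling time, the whole transport can be completed in any prescribed time $\tau>0$.

*Step 5: assembly.* On $[t_j,t_j+\tau]$ use the transport of depth $j$, and on $[t_j+\tau,t_{j+1}]$ use the recording equation. Let $(\hat w,\hat u)$ be the solution started at the point representing $X_0$. Take first $a$ and then $\tau$ small. The following statements then hold together with equation 13, with probability at least $1-2\epsilon$.

Each increment $B_{t_{j+1}}-B_{t_j+\tau}$ lies in the same cube as $\Delta_{j+1}$. By induction, the solution lies in $C_{v_j}$ at time $t_j$ and within $\varrho$ of $P_{v_j}$ at time $t_j+\tau$. During recording, $|\hat w_t-w_t|\le2\epsilon$. The height is monotone during transport, so $|\hat w_t-w_t|\le4\epsilon$ throughout. By equation 12,

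$$\big|\ell_t(\hat w_t)-|y_t|^2\big|\le4\epsilon+\eta/c_1.$$

On $[t_j,t_{j+1}]$, the point $\hat u_t=(\hat\theta_t,\hat z_t)$ stays within $O(a)$ of a shortest path from a point of $O_{v_{j-1}}$ to $u_{v_j}$. For $j=0$ it stays within $O(a)$ of its initial value. Both $\xi_{v_{j-1}}$ and $\xi_{v_j}$ are within $C\epsilon$ of $(y_t,z_t)$. Hence the directions $\theta',\theta''$ at the ends of the path satisfy $\big||y_t|\theta-y_t\big|\le C\epsilon$. Every $\theta$ on the shortest arc between them has $|\theta-\theta'|\le|\theta''-\theta'|$. It follows that

$$\big||y_t|\hat\theta_t-y_t\big|+|\hat z_t-z_t|\le C\epsilon.$$

Restrict further to the event where $\min_t\ell_t(w_t)\ge5\epsilon$ and $\|X\|_T\le1/\epsilon$. Its probability tends to $1$ as $\epsilon\downarrow0$. On this event the represented path is defined, and it is within $C(\sqrt\epsilon+\sqrt\eta)$ of $\psi(X)$. It also stays in a deterministic compact subset of $\{V>0\}$.

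Transform the equation to the original coordinates. Patch it by a smooth cutoff that equals $1$ near this compact set and is compactly supported in $\{V>0\}$. By Step 1 and equation 6, the result is an $(R,\eta)$-model, and it has the same solution on the event above. Letting $\epsilon\downarrow0$ and then $\eta\downarrow0$ proves reachability.

*The case $M=0$.* The residual is now always negative. Approximate the first coordinate of $X$ by the solution of

$$\dot f_t=\Lambda\max\{-1,\min\{1,\Lambda(X^1_t-f_t)\}\},\qquad f_0=X^1_0.$$

As $\Lambda\to\infty$, it converges uniformly to $X^1$ along every path. The process $w_t=f_t-\Lambda t$ is adapted and nonincreasing. Steps 2–5 apply with $H=0$ and $\Sigma=\mathbb R^{d-1}$, where $(w,u)$ represents $(w+\Lambda t,u)$ and $u$ tracks the remaining coordinates. The estimates on directions and on positivity are not needed.

**Failure for $m>d$.** Let $Y$ be a member of $\mathcal N$ started at a fixed point. Let $P_t$ be the orthogonal projection onto $\ker\sigma_\theta(t,Y_t)$, which has rank at least $m-d$, and put $N=\int_0^{T/2}P_t\,dB_t$.

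By Lévy's theorem, $\tilde B=\int(I-2P_t)\,dB_t$ is a Brownian motion, and $Y$ solves the same equation driven by $\tilde B$. Thus $(Y,\tilde B)$ and $(Y,B)$ have the same law. Since $\int_0^{T/2}P_t\,d\tilde B_t=-N$, the pairs $(Y,-N)$ and $(Y,N)$ also have the same law. For every bounded Borel map $f$ from paths to $\mathbb R^m$, it follows that

$$\mathbb E\langle B_{T/2}-f(Y),N\rangle=\mathbb E\int_0^{T/2}\operatorname{tr}P_t\,dt=\mathbb E|N|^2.$$

The Cauchy–Schwarz inequality gives

$$\mathbb E|B_{T/2}-f(Y)|^2\ge(m-d)\,T/2.\tag{15}$$

Choose $T/2<t_1<\dots<t_m=T$. Let $\alpha_t$ vanish on $[0,T/2]$ and interpolate linearly the values $\alpha_{t_i}=\arctan B^i_{T/2}$. Let $\mathrm{Rot}(\alpha)$ rotate two fixed coordinates, both selected if $M\ne0$. Define

$$X^x_t=\psi^{-1}\big(e^{-c_1t/2}\,\mathrm{Rot}(\alpha_t)\,\psi(x)\big).$$

This family is adapted and satisfies (C1). It satisfies (C2) because $V(X^x_t)=e^{-c_1t}V(x)$.

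Fix $x$ such that $\psi(x)$ has a nonzero component in the rotated plane. Reading the angles at the times $t_i$ gives $B_{T/2}=f(X^x)$, for a Borel map $f$ that is continuous at every path of $X^x$. Suppose that members $X^n$ of $\mathcal N$, started at $x$, converged to $X^x$ in probability. Then $f(X^n)\to B_{T/2}$ in probability. Truncating $f$ at a sufficiently large fixed level would contradict equation 15 for large $n$. ∎
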